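\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{IndexTerms}{Index Terms}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\bK}{\mathbf K}
\newcommand{\bk}{\mathbf k}

\title[A ridgeless directional KeRF algorithm]{A ridgeless directional KeRF algorithm:\\ exact interpolation at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The centered kernel random forest (KeRF) stays consistent when its trees are deep enough to interpolate the data on average, but the known rates are logarithmic. We study the ridgeless KeRF, the forest whose leaf values fit every observation exactly and have the least Euclidean norm. We show that the kernel of Scornet's uniform KeRF is generated by simplified directional trees. In every fixed dimension, its ridgeless version of level $k\sim\gamma\log n$ converges at a polynomial rate if $1<\gamma<1/\log 2$, and it is inconsistent on either side of this interval. For smoothness $s$ and dimension $d\ge 24s$ it attains the minimax rate up to a logarithmic factor. A variant with cubic leaves attains the exact minimax rate whenever $d>2s$, and $n$ trees suffice. With the centered kernel, no polynomial rate is possible.
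\end{abstract}

\maketitle

\begin{IndexTerms}
Random forests, kernel methods, interpolation, benign overfitting, minimax rates.
\end{IndexTerms}

\section{Introduction}

Random forests \cite{BR} often predict well when their trees are grown until they fit the training sample. Wyner et al.\ \cite{Wyner} suggested that an ensemble of deep trees can confine the effect of each noisy observation to a tiny neighborhood. It is natural to ask how much accuracy a forest must give up in order to interpolate.

Kernel representations make this question tractable. Scornet \cite{S} defined the kernel random forest (KeRF) and gave explicit kernels for two models, the centered and the uniform KeRF. Arnould, Boyer and Scornet \cite{Interp} proved that for $d>5$ the centered KeRF is consistent in the \emph{mean interpolation regime}, where a leaf holds one observation on average. They also proved that fully grown median forests, which interpolate exactly, have risk $\mathcal O((\log n)^{-(d-1)/2})$.

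Iakovidis and Arcozzi \cite{IA} introduced \emph{simplified directional} trees, in which all nodes of a level are halved along one coordinate, and showed that these trees generate the centered kernel. They improved the rate in the mean interpolation regime to $(\log n)^{-(d-1)/2}$, up to powers of $\log\log n$, and asked whether it can be improved further.

Both \cite{Interp} and \cite{IA} compare these rates with two benchmarks. Lin and Jeon \cite{Lin} proved that non-adaptive forests which average leaves of bounded size have risk at least of order $(\log n)^{-(d-1)}$. On the other hand, local averaging with a singular kernel interpolates at the minimax rate \cite{BRT,CST}. In \cite{Interp} the gap is attributed to the depth, which is the only parameter of a KeRF and is used up by the requirement to interpolate.

A positive semidefinite kernel also defines an exact interpolant, the one of least norm. For a forest kernel this amounts to choosing all leaf values jointly. Joint fits with a positive penalty appear in \cite{DG,Ren,Balog}; for their rates, see \cite{Mahler} and the references there. Without a penalty, standard kernels are inconsistent in fixed dimension \cite{RZ,Buch,BBP}. Consistency can be restored by adding a spike by hand, either to a histogram \cite{MS} or to a smooth kernel \cite{BBP,Haas}. In particular, Haas et al.\ \cite{Haas} obtain the Sobolev minimax rate up to a factor $\log^2 n$, for every smoothness, with a spike narrower than the smallest distance between the inputs.

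\subsection{Contributions of the article}

We show that a forest grown independently of the data can interpolate exactly and be minimax optimal, with no penalty and no added spike. Let $\hat m_{\infty,n}$ be the interpolant of least norm, which we call the ridgeless KeRF, and let $\mathcal B^s(L)$ be a Sobolev ball (see Section \ref{not}).

\begin{theorem*}
Let $Y=m(X)+\epsilon$, with $X$ uniform on $[0,1]^d$ and $\epsilon$ an independent centered noise of finite variance. Let $0<s<d/2$. There are forests of simplified directional trees, independent of the data and of expected depth $\mathcal O(\log n)$, whose ridgeless KeRF interpolates almost surely and satisfies, for large $n$,
\[
\sup_{m\in\mathcal B^s(L)}\E\big(\hat m_{\infty,n}(X)-m(X)\big)^2\le C\,n^{-\frac{2s}{2s+d}} .
\]
If $d\ge24s$, the same holds for the unmodified kernel of the uniform KeRF, with an extra factor of at most $(\log n)^s$.
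\end{theorem*}

In particular, the minimax rate $n^{-2/(d+2)}$ for Lipschitz functions is attained in every dimension $d\ge3$. Theorem \ref{rate} gives the precise statement, which also covers finite forests. Theorem \ref{window} locates, in every dimension, the levels at which the uniform kernel interpolates benignly: they lie between $\log n$ and $\log_2 n$.

The mechanism is the random volume of the leaves. Under the uniform kernel of level $k$, a typical leaf has volume about $e^{-k}$, while the mean volume is about $2^{-k}$. When $2^k\ll n\ll e^k$, the typical leaf is empty but the mean number of observations per leaf is large. The typical trees absorb the noise, and the rare coarse trees estimate $m$. Centered trees have leaves of equal volume, and for them we prove a logarithmic lower bound (Proposition \ref{cen}).

Our main tool is an oracle inequality for ridgeless forests (Theorem \ref{oracle}), which allows the Gram matrix to be nearly singular.

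\section{Notation and preliminaries}\label{not}

The sample $(X_1,Y_1),\dots,(X_n,Y_n)$ consists of independent copies of $(X,Y)$, where $Y=m(X)+\epsilon$. Throughout, $X$ is uniform on $Q=[0,1]^d$, $m\in L^2(Q)$, and $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. The dimension $d\ge1$ is fixed. We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $\E[Z;\Omega]$ for $\E[Z\one_\Omega]$. Logarithms are natural, and $c,C$ are positive constants that may change from line to line.

For $\nu\in\mathbb Z^d$ let $e_\nu(x)=e^{i\pi\nu\cdot x}$. The Sobolev ball $\mathcal B^s(L)$ consists of the real functions on $Q$ that can be written as
\[
m=\sum_\nu c_\nu e_\nu\qquad\text{with}\qquad\sum_\nu(1+|\nu|_\infty)^{2s}|c_\nu|^2\le L^2 .
\]
The period is $2$, so no boundary condition is imposed on $Q$. By even reflection, every bounded set of Lipschitz functions lies in some $\mathcal B^1(L)$. With Gaussian noise, no estimator has worst-case risk of smaller order than $n^{-2s/(2s+d)}$ on $\mathcal B^s(L)$; see \cite{YB}.

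\subsection{Kernel random forests}

A random tree $\Theta$, independent of the sample, partitions $Q$ into finitely many leaves. Let $A(x,\Theta)$ be the leaf containing $x$. The kernels of a forest of $M$ independent trees and of the infinite forest are
\[
K_M(x,z)=\frac1M\sum_{t=1}^M\one_{z\in A(x,\Theta_t)},\qquad K(x,z)=\P\big(z\in A(x,\Theta)\big).
\]
The KeRF estimator of \cite{S} is $\sum_iY_iK(x,X_i)/\sum_iK(x,X_i)$.

The reproducing kernel Hilbert space $\mathcal H_K$ consists of the forests with arbitrary leaf values $a(\Theta,A)$:
\begin{equation}\label{leaf}
f(x)=\E_\Theta\,a\big(\Theta,A(x,\Theta)\big),\qquad \|f\|_K^2=\min\ \E_\Theta\sum_{A}a(\Theta,A)^2,
\end{equation}
where the minimum is over all representations of $f$. Since $K(x,x)=1$, we have $|f(x)|\le\|f\|_K$. By the Schur test,
\begin{equation}\label{schur}
\|f\|^2\le\|f\|_K^2\,\sup_x\int_QK(x,z)\,dz .
\end{equation}

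\subsection{The centered and the uniform kernel}

The two kernels of level $k$ in \cite{S} are
\begin{align*}
K^{Cen}_k(x,z)&=\sum_{k_1+\dots+k_d=k}\frac{k!\,d^{-k}}{k_1!\cdots k_d!}\prod_{j=1}^d\one_{\lceil2^{k_j}x_j\rceil=\lceil2^{k_j}z_j\rceil},\\
K^{Un}_k(x,z)&=\sum_{k_1+\dots+k_d=k}\frac{k!\,d^{-k}}{k_1!\cdots k_d!}\prod_{j=1}^d\Big(1-|x_j-z_j|\sum_{i=0}^{k_j-1}\frac{(-\log|x_j-z_j|)^i}{i!}\Big).
\end{align*}
The second one defines the uniform KeRF. It was introduced as a translation-invariant substitute for the kernel of trees with uniformly placed cuts.

\section{Ridgeless directional KeRF}

We first define the leaf values and then the trees. Let $\bK=(K(X_i,X_{i'}))_{i,i'\le n}$, $\bk(x)=(K(x,X_i))_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$.

\begin{definition}
The infinite \textbf{ridgeless KeRF} is $\hat m_{\infty,n}(x)=\bk(x)^T\bK^{+}\mathbf Y$, where $\bK^+$ is the pseudo-inverse. Its risk is $\Risk_n(m)=\E\|\hat m_{\infty,n}-m\|^2$. The finite version $\hat m_{M,n}$ is defined in the same way from $K_M$.
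\end{definition}

If $\bK$ is invertible, this is the forest \eqref{leaf} of least norm that takes the value $Y_i$ at every $X_i$. It is also the limit of the boosting procedure which starts from zero and repeatedly adds to every leaf $1/n$ times the sum of its current residuals.

Our trees are simplified directional trees grown in a random box. Given a random vector of widths $W_1,\dots,W_d\in(0,1]\cup\{\infty\}$, a tree is built as follows.
\begin{itemize}
\item[1)] If $W_j<\infty$, put $N_j=\lceil\log_2(1+1/W_j)\rceil$, draw $V_j$ uniformly in $[0,1)$, and let $I_j=[-V_jW_j,(2^{N_j}-V_j)W_j)$. Otherwise put $N_j=0$ and $I_j=[0,1]$.
\item[2)] Take $I_1\times\dots\times I_d\supset Q$ as the root.
\item[3)] At each level, halve all nodes along one common coordinate, using coordinate $j$ exactly $N_j$ times. Intersect the leaves with $Q$.
\end{itemize}
We consider two laws for the widths, both with a level parameter $k$.
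\begin{itemize}
\item[(U)] \emph{The uniform forest.} Start with all $W_j=\infty$, and choose a coordinate uniformly $k$ times. The first time $j$ is chosen, set $W_j=1$. Each later time, multiply $W_j$ by an independent uniform variable on $(0,1)$.
\item[(C)] \emph{The cubic forest} with parameter $\beta\ge1$. Set $W_1=\dots=W_d=(U_1\cdots U_k)^{\beta/d}$, with $U_1,\dots,U_k$ independent and uniform on $(0,1)$.
\end{itemize}
In case (U) we put $\beta=1$. In both cases the expected depth is at most $\beta k/\log2+2d$.

\begin{proposition}\label{repr}
These forests have kernel $K(x,z)=\E\prod_{j}(1-|x_j-z_j|/W_j)_+$. In case (U), $K=K_k^{Un}$.
\end{proposition}

This is the analogue for the uniform kernel of \cite[Theorem 1]{IA}. The use of randomly shifted grids to realize mixtures of triangular kernels is the random binning of Rahimi and Recht \cite{RR}.

\section{Interpolating random trees}

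We begin with an arbitrary random tree. Let $\Delta=\Delta(\Theta)$ be such that $|x-z|_\infty<\Delta$ whenever $x$ and $z$ share a leaf. For the trees above we take $\Delta=\max_jW_j$. Put $F(r)=\P(\Delta\le r)$ and
\[
w(r)=\begin{cases}0&\text{if }F(r)\ge1/2,\\1/F(r)&\text{if }0<F(r)<1/2,\\1&\text{if }F(r)=0,\end{cases}
\qquad\quad \eta=2^dn\int_0^1w(r)\,d(r^d).
\]
The number $\eta$ measures the effect of pairs of inputs that few trees separate. Let $\Ev_n$ be the event that $F(|X_i-X_{i'}|_\infty)>0$ for all $i<i'\le n$. Finally, put
\[
\J(g)=\inf_{f\in\mathcal H_K}\big\{\|f\|_K^2+n\|g-f\|^2\big\},\qquad \V=\int_Q\J\big(K(x,\cdot)\big)\,dx .
\]

\begin{theorem}[Oracle inequality]\label{oracle}
On $\Ev_n$ the matrix $\bK$ is invertible, so the ridgeless KeRF interpolates. If $\eta\le1/36$, then
\[
\E\big[\|\hat m_{\infty,n}-m\|^2;\Ev_n\big]\le200\Big(\frac{\J(m)}{n}+\sigma^2\V+\sigma^2\eta\Big).
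\]
\end{theorem}

The term $\J(m)/n$ is the approximation error of ridge regression with penalty $1/n$. The idea that the fine part of a kernel acts as a ridge is due to the literature on benign overfitting \cite{BLLT,TB}. The usual proofs need a lower bound on the smallest eigenvalue of $\bK$ of the order of the implicit ridge. That bound fails for the uniform forest at the levels we use. The closest pair of inputs is at distance about $n^{-2/d}$, far below the typical width $e^{-k/d}$, so the smallest eigenvalue tends to zero. We treat such pairs by a recursion on the sample size.

In case (C), and in case (U) with $k\ge2d$, we have $F(r)>0$ for all $r>0$. Hence these infinite forests interpolate almost surely.

\begin{theorem}[The window of benign interpolation]\label{window}
Let $K=K_k^{Un}$, with $k/\log n\to\gamma\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\gamma<1$, then $\liminf_n\Risk_n(m)\ge c\sigma^2$ for every $m$, where $c=c(d,\gamma)>0$.
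\item[(ii)] If $1<\gamma<1/\log2$, then $\Risk_n(m)\to0$ for every $m\in L^2(Q)$. Moreover, for every $s>0$ there is $\alpha>0$ such that $\sup_{m\in\mathcal B^s(L)}\Risk_n(m)=\mathcal O(n^{-\alpha})$.
\item[(iii)] If $\gamma>1/\log2$, then $\Risk_n(m)\to\|m\|^2$ for every $m$.
\end{itemize}
\end{theorem}

Thus interpolation leaves a whole interval of levels available, and the level can still be tuned. Define
\[
\chi(\beta)=\frac{T\log T-T+1}{\beta},\qquad T=\frac{\beta}{\log(1+\beta)} .
\]
Then $\chi(1)=0.0860\ldots>1/12$, $\chi(\beta)<1$, and $\chi(\beta)\to1$ as $\beta\to\infty$.

\begin{theorem}[Minimax interpolation]\label{rate}
Assume $0<2s/d<\chi(\beta)$, and put
\[
r_n=\Big(\frac{(\log n)^{(d-1)/2}}{n}\Big)^{\frac{2s}{2s+d}}\ \text{ in case (U)},\qquad r_n=n^{-\frac{2s}{2s+d}}\ \text{ in case (C)}.
\]
Let $u=\frac d{2s}\log\frac1{r_n}$, and let $k$ be the least integer $k\ge u/\beta$ with $e^{-u/\beta}(u/\beta)^k/k!\le r_n$. Then $k\asymp\log n$, and the following hold for large $n$, with $C=C(d,s,\beta)$.
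\begin{itemize}
\item[(a)] The infinite ridgeless KeRF interpolates almost surely, and
\[
\sup_{m\in\mathcal B^s(L)}\Risk_n(m)\le C(L^2+\sigma^2)\,r_n .
\]
\item[(b)] If $M\ge n$, there is an event $\Omega_n$, determined by the trees and the inputs, such that $\P(\Omega_n^c)\le Cr_n$, the estimator $\hat m_{M,n}$ interpolates on $\Omega_n$, and
\[
\sup_{m\in\mathcal B^s(L)}\E\big[\|\hat m_{M,n}-m\|^2;\Omega_n\big]\le C(L^2+\sigma^2)\,r_n .
\]
\end{itemize}
\end{theorem}

The hypothesis holds for the uniform kernel if $d\ge24s$, and for the cubic forest with a large fixed $\beta$ if $d>2s$. This gives the theorem of the introduction. The lower bound of \cite{Lin} does not apply, because the leaf values are not leaf means. A joint fit alone does not break that barrier, however.

\begin{proposition}\label{cen}
Let $K=K_k^{Cen}$, $n\ge2$ and $m\equiv1$. For every level $k$ at which $\bK$ is invertible with probability at least $1/2$,
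\[
\Risk_n(m)\ge c(d,\sigma)\,(\log n)^{-(d-1)} .
\]
\end{proposition}

\section{Conclusions}

Exact interpolation need not slow down a purely random forest, provided that its leaf values are fitted jointly and its leaf volumes fluctuate enough. The kernel of the uniform KeRF already has such fluctuations, while the centered kernel does not.

The results are asymptotic, and the constants grow with $d$ and $\beta$. We do not claim that the condition $2s/d<\chi(\beta)$, or the logarithmic factor in case (U), is necessary. We have not treated the two endpoints in Theorem \ref{window}, a data-driven choice of $k$, or the non-stationary kernel that $K_k^{Un}$ was designed to replace.

\section{Proofs of theorems}

\begin{proof}[Proof of Proposition \ref{repr}]
Given the widths, the leaves are the cells of a grid with independent uniform offsets. The grid does not separate $x_j$ from $z_j$ with probability $(1-|x_j-z_j|/W_j)_+$, which proves the first claim.

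In case (U), condition on the numbers $k_j$ of times that the coordinates are chosen. These are multinomial, and the widths are then independent. If $k_j=0$, the $j$-th factor is $1$. Otherwise $W_j=U_1\cdots U_{k_j-1}$, and for $0<r\le1$,
\[
\E(1-r/W_j)_+=\P(U_1\cdots U_{k_j}\ge r)=1-r\sum_{i=0}^{k_j-1}\frac{(-\log r)^i}{i!}.\qedhere
\]
\end{proof}

\subsection{The oracle inequality}

Leave-one-out identities and exchangeability are standard tools for ridge regression and minimum-norm interpolation; see \cite{MR,LR}. Here we use them at well-separated points only. Step 3 deals with the other points.

\begin{proof}[Proof of Theorem \ref{oracle}]
Let $X_{n+1}$ be a further independent input. For $1\le t\le n+1$, consider the sample $X_1,\dots,X_t$, with Gram matrix $\bK^{(t)}$, and put
\[
z_i=\sum_{i'\le t,\ i'\ne i}w(|X_i-X_{i'}|_\infty),\qquad\omega_i=\max(2,z_i).
\]
Call $i$ \emph{good} in this sample if $z_i\le2$, and \emph{bad} otherwise. For every $x$ we have $\E\,w(|x-X|_\infty)\le\eta/n$. Hence, when $\eta\le1$,
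\begin{equation}\label{omega}
\E[z_i\mid X_i]\le\eta,\qquad\E[\omega_i\mid X_i]\le3 .
\end{equation}

\emph{Step 1: the Gram matrix.} The point $X_i$ is alone in its leaf if $\Delta$ is at most the distance to its nearest neighbor. On $\Ev_t$ this has probability at least $1/\omega_i$ with respect to $\Theta$. So, for $v\in\mathbb R^t$,
\begin{equation}\label{diag}
v^T\bK^{(t)}v=\E_\Theta\sum_A\Big(\sum_{X_i\in A}v_i\Big)^2\ge\sum_i\frac{v_i^2}{\omega_i}.
\end{equation}
Thus $\bK^{(t)}$ has an inverse $G=G^{(t)}\preceq\operatorname{diag}(\omega_i)$. As $\bK^{(t)}$ has unit diagonal, $1\le G_{ii}\le\omega_i$. Applying \eqref{diag} to $Gv$ gives
\begin{equation}\label{good}
\sum_{i\text{ good}}(Gv)_i^2\le2\,v^TGv .
\end{equation}
Let $\mathbf g=(g(X_i))_{i\le t}$, where $g\in L^2(Q)$. Since $v^TGv$ is the least squared norm of an interpolant of $v$, every $f\in\mathcal H_K$ satisfies
\[
\mathbf g^TG\mathbf g\le2\|f\|_K^2+2\sum_i\omega_i\,(g-f)(X_i)^2 .
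\]
By \eqref{omega}, \eqref{good} and $t\le2n$,
\begin{equation}\label{goodJ}
\E\Big[\sum_{i\text{ good}}(G\mathbf g)_i^2;\Ev_t\Big]\le24\,\J(g).
\end{equation}

\emph{Step 2: good test points.} For $0\le t\le n$, let $h_t$ be the ridgeless estimator built on the first $t$ observations, minus $m$. In particular $h_0=-m$. In this step, good and bad refer to the sample of size $t+1$, and $G=G^{(t+1)}$. We claim that
\begin{equation}\label{gt}
g_t:=\E\big[h_t(X_{t+1})^2;\Ev_{t+1},\ t+1\text{ good}\big]\le\frac{24\J(m)}{t+1}+\sigma^2(24\V+2\eta).
\end{equation}
Let $\phi_i(x)=\sum_{i'\le t}G^{(t)}_{ii'}K(x,X_{i'})$. Block inversion gives, for $v\in\mathbb R^{t+1}$,
\begin{equation}\label{loo}
v_{t+1}-\sum_{i\le t}\phi_i(X_{t+1})v_i=\frac{(Gv)_{t+1}}{G_{t+1,t+1}} .
\end{equation}
Let $\mathbf m=(m(X_i))_{i\le t+1}$. As $G_{t+1,t+1}\ge1$, the mean of $h_t(X_{t+1})^2$ over the noise is at most
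\[
(G\mathbf m)_{t+1}^2+\sigma^2\sum_{i\le t}\phi_i(X_{t+1})^2 .
\]
By exchangeability and \eqref{goodJ}, the first term contributes at most $24\J(m)/(t+1)$ to $g_t$.

We split the sum into good and bad indices. A good index $i\le t$ is also good in the sample of size $t$. So \eqref{goodJ} for that sample, with $g=K(X_{t+1},\cdot)$, bounds the contribution of the good indices by $24\V$. For the bad indices, \eqref{loo} gives $|\phi_i(X_{t+1})|\le|G_{t+1,i}|$. By exchangeability, and \eqref{good} with $v$ a coordinate vector, they contribute at most
\[
\frac1{t+1}\E\Big[\sum_{i\text{ bad}}\ \sum_{i'\text{ good}}G_{i'i}^2;\Ev_{t+1}\Big]\le\frac2{t+1}\E\Big[\sum_{i\text{ bad}}G_{ii};\Ev_{t+1}\Big]\le2\eta .
\]
The last inequality uses $G_{ii}\le z_i$ for bad $i$. This proves \eqref{gt}.

\emph{Step 3: a recursion.} With $z_{t+1}=\sum_{i\le t}w(|X_{t+1}-X_i|_\infty)$, define
\begin{gather*}
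\rho_t=\E[h_t(X_{t+1})^2;\Ev_t],\qquad\rho_t'=\E\big[h_t(X_{t+1})^2G^{(t+1)}_{t+1,t+1};\Ev_{t+1}\big],\\
b_t=\E[z_{t+1}h_t(X_{t+1})^2;\Ev_t].
\end{gather*}
The bound $G^{(t+1)}_{t+1,t+1}\le\max(2,z_{t+1})$ gives $\rho_t'\le2g_t+b_t$. On $\Ev_t\setminus\Ev_{t+1}$ we have $z_{t+1}\ge1$, so $\rho_t\le\rho'_t+b_t$. Therefore
\begin{equation}\label{rec1}
\rho_t+\rho_t'\le4g_t+3b_t .
\end{equation}
We have $b_0=0$. For $t\ge1$, symmetry gives
\[
b_t=t\,\E\big[w(|X_{t+1}-X_t|_\infty)\,h_t(X_{t+1})^2;\Ev_t\big].
\]
We now remove the neighbor $X_t$ from the sample. On $\Ev_t$,
\[
h_t=h_{t-1}+\big(\epsilon_t-h_{t-1}(X_t)\big)\phi_t ,
\]
because after adding $m$ both sides interpolate the $t$ observations and lie in the span of the $K(\cdot,X_i)$, $i\le t$. Moreover $\phi_t(x)^2\le\|\phi_t\|_K^2=G^{(t)}_{tt}$. Hence
\[
h_t(X_{t+1})^2\le3h_{t-1}(X_{t+1})^2+3h_{t-1}(X_t)^2G^{(t)}_{tt}+3\epsilon_t^2G^{(t)}_{tt}.
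\]
In the first term we replace $\Ev_t$ by the larger event $\Ev_{t-1}$ and integrate $w$ over $X_t$. In the other two we integrate $w$ over $X_{t+1}$. With \eqref{omega}, this gives
\[
b_t\le3\eta\,(\rho_{t-1}+\rho'_{t-1}+3\sigma^2).
\]
Since $9\eta\le1/4$, iterating \eqref{rec1} yields
\[
\rho_n\le\sum_{t=0}^n4^{t-n}\Big(\frac{96\J(m)}{t+1}+\sigma^2(96\V+35\eta)\Big).
\]
The theorem follows from $1/(t+1)\le2^{n-t}/(n+1)$.
\end{proof}

\subsection{Estimates for the directional forests}

Put $S_j=-\log\min(W_j,1)$ and $S=\sum_jS_j$. Every leaf has volume at most $e^{-S}$. Let $\ell=k^{(d-1)/2}$ in case (U) and $\ell=1$ in case (C), and define
\[
p(u)=\frac{e^{-u/\beta}(u/\beta)^k}{k!},\qquad q(u)=\frac{p'(u)}{p(u)}=\frac ku-\frac1\beta,\qquad\Lambda(u)=\frac{e^{-u}p(u)}{\ell}.
\]
In this subsection $k$ is large and $u/k$ lies in a fixed compact subset of $(0,\infty)$. Constants depend on $d$, $\beta$ and the compact sets involved.

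In case (U), given the counts $(k_j)$, the $S_j$ are independent Gamma variables with shapes $(k_j-1)_+$. So in both cases $S/\beta$ is, conditionally, a Gamma variable with shape in $[k-d,k]$. The conditional density $f_S$ of $S$ is log-concave. At $u$ it is of order $p(u)$, and its logarithmic derivative lies in $[q(u)-(d+1)/u,\,q(u)]$. Hence
\begin{equation}\label{dens}
f_S(y)\le C\,p(u)\,e^{q(u)(y-u)}\qquad\text{for all }y>0 .
\end{equation}

Expanding the triangular functions of Proposition \ref{repr} on $[-1,1]$ gives
\begin{equation}\label{four}
K(x,z)=\sum_{\nu\in\mathbb Z^d}\lambda_\nu e_\nu(x)\overline{e_\nu(z)},\qquad
\lambda_\nu=\E\prod_{j=1}^d\frac{W_j}2\Big(\frac{\sin(\pi\nu_jW_j/2)}{\pi\nu_jW_j/2}\Big)^2,
\end{equation}
where the $j$-th factor is $\one_{\nu_j=0}$ if $W_j=\infty$. Consequently $\|f\|_K^2$ is the minimum of $\sum|c_\nu|^2/\lambda_\nu$ over the expansions $f=\sum c_\nu e_\nu$ on $Q$.

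\begin{lemma}\label{eig}
Let $y_1+\dots+y_d=u$, with $|y_j-u/d|\le\sqrt k$ in case (U) and $y_j=u/d$ in case (C). If $|\nu_j|\le e^{y_j}$ for all $j$, then $\lambda_\nu\ge c\Lambda(u)$.
\end{lemma}

\begin{proof}
On the event that $y_j\le S_j\le y_j+1$ for all $j$, the product in \eqref{four} is at least $ce^{-u}$. It suffices to show that this event has probability at least $cp(u)/\ell$. In case (C) it is the event $u\le S\le u+d$, and the bound is immediate.

In case (U), keep only the counts with $|k_j-k/d|\le\sqrt k$ for all $j$. There are at least $c\ell$ of these, and by Stirling's formula each has probability at least $c/\ell$. Given such counts, the event has probability at least
\[
e^{-d}\prod_j\frac{e^{-y_j}y_j^{k_j-2}}{(k_j-2)!}
=e^{-d}\,\frac{e^{-u}u^{k-2d}}{(k-2d)!}\cdot\Big[(k-2d)!\prod_j\frac{(y_j/u)^{k_j-2}}{(k_j-2)!}\Big].
\]
The bracket is a multinomial probability at distance $\mathcal O(\sqrt k)$ from the mean, so it is at least $c/\ell$. The factor in front of it is at least $cp(u)$.
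\end{proof}

\begin{lemma}\label{bias}
Let $u\ge u_1:=\beta k/(1+\beta)$ and $m\in\mathcal B^s(L)$. Then
\[
\frac{\J(m)}n\le CL^2\Big(\frac1{n\Lambda(u_1)}+e^{-2su/d}+\frac{e^{-2su/d}}{n\Lambda(u)}\Big).
\]
Moreover $\Lambda(u_1)=(1+\beta)^{-k}e^{o(k)}$.
\end{lemma}

\begin{proof}
Take for $f$ the real part of the sum of the terms $c_\nu e_\nu$ of $m$ with $n\lambda_\nu\ge1$. Parseval's identity on $[-1,1]^d$ gives
\[
\J(m)/n\le2^dL^2\sup_\nu\ (1+|\nu|_\infty)^{-2s}\min\{1,1/(n\lambda_\nu)\}.
\]
Put $y=d\log(1+|\nu|_\infty)$. If $y\ge u$, the expression in the supremum is at most $e^{-2su/d}$. If $y\le u_1$, it is at most $C/(n\Lambda(u_1))$ by Lemma \ref{eig}. If $u_1\le y\le u$, it is at most $Ce^{-2sy/d}/(n\Lambda(y))$. This function of $y$ is log-convex, so it is largest at an endpoint. The last claim is Stirling's formula.
\end{proof}

\begin{lemma}\label{var}
Let $K_u(x,z)=\P(z\in A(x,\Theta),\,S>u)$, and let $X'$ be an independent copy of $X$. Then $\E K_u(X,X')\le e^{-u}$ and
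\begin{equation}\label{split}
\V\le\P(S\le u)+n\,\E K_u(X,X')^2 .
\end{equation}
If $q(u)$ lies in a compact subset of $(0,1/2)$, the right side of \eqref{split} is at most $Cp(u)(1+n\Lambda(u))$.
\end{lemma}

\begin{proof}
The first bound follows from the bound on the leaf volumes. The function $K(x,\cdot)-K_u(x,\cdot)$ has leaf values $\one_{x\in A}\one_{S\le u}$. By \eqref{leaf}, its squared norm is at most $\P(S\le u)$. This proves \eqref{split}.

Now let $q=q(u)$ be as stated. By \eqref{dens}, even conditionally on the counts,
\begin{equation}\label{tails}
\P(S\le u)\le Cp(u),\qquad\E[e^{-S/2};S>u]\le Ce^{-u/2}p(u).
\end{equation}
Consider two independent trees. Their leaves at $x$ intersect in a set of volume at most $\exp(-\sum_j\max(S_j,S_j'))$. Therefore
\begin{equation}\label{two}
\E K_u(X,X')^2\le\E\big[e^{-S/2}e^{-S'/2}e^{-\frac12\sum_j|S_j-S_j'|};\ S>u,\ S'>u\big].
\end{equation}
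We claim that for every fixed $y'\in\mathbb R^d$,
\begin{equation}\label{onecopy}
\E\big[e^{-S/2}e^{-\frac12\sum_j|S_j-y_j'|};S>u\big]\le Ce^{-u/2}p(u)/\ell .
\end{equation}
In case (C) this follows from \eqref{tails}. In case (U), the counts with some $k_j<k/(2d)$ have total probability at most $de^{-ck}\le C/\ell$, so \eqref{tails} handles them.

For the other counts, note that the Gamma density of shape $a\ge2$ at $y$ equals $(1+q)^{-a}e^{qy}$ times the Gamma density of shape $a$ and rate $1+q$. The latter is at most $C/\sqrt a$. Since $1+q=k/u$, the joint density of $(S_j)$ at $(y_j)$ is at most
\[
Ck^{-d/2}(u/k)^ke^{q\sum y_j}\le C\ell^{-1}p(u)\,e^{q(\sum y_j-u)} .
\]
As $q<1/2$, its product with $e^{-\sum y_j/2}$ is at most $Ce^{-u/2}p(u)/\ell$ when $\sum y_j>u$. Integrating $e^{-\frac12\sum|y_j-y_j'|}$ proves \eqref{onecopy}.

By \eqref{tails} and \eqref{onecopy}, the right side of \eqref{two} is at most $Cp(u)\Lambda(u)$.
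\end{proof}

\begin{lemma}\label{iso}
We have
\[
\eta\le\bar\eta:=2^dn\int_0^1\frac{\one_{F(r)<3/4}}{F(r)}\,d(r^d)\le n\,e^{-\beta k+o(k)} .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $F>0$ on $(0,1]$. For $y>0$ we have $F(e^{-y/d})=\P(\min_jS_j\ge y/d)$. We first show that, for an integer $k'=k-\mathcal O(1)$ and all $y>0$,
\begin{equation}\label{Flow}
F(e^{-y/d})\ge k^{-C}\,e^{-y/\beta}(y/\beta)^{k'}/k'! .
\end{equation}
A Gamma variable of integer shape greater than $i$ exceeds $x$ with probability at least $e^{-x}x^i/i!$. This proves \eqref{Flow} in case (C), with $k'=k-1$. In case (U), put $i=\lfloor k/d\rfloor-2$ and $k'=di$. The most likely counts have probability at least $(k+1)^{-d}$ and satisfy $k_j-1>i$. Hence
\[
F(e^{-y/d})\ge(k+1)^{-d}e^{-y}(y/d)^{k'}/(i!)^d,
\]
and \eqref{Flow} follows from $k'!\,d^{-k'}/(i!)^d\ge(k+1)^{-d}$.

Fix $0<\delta<1/2$ and let $u=(1-\delta)\beta k$. By the law of large numbers, $F(e^{-y/d})\ge3/4$ for $y\le u$ and large $k$. Since $\beta\ge1$,
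\[
\frac{\bar\eta}{2^dn}\le k^Ck'!\,e^{-(1-1/\beta)u}\int_u^\infty(\beta/y)^{k'}dy\le e^{o(k)}\frac{e^{-u}}{p(u)}\le e^{-\beta k+C\delta k+o(k)} .
\]
Here $C$ does not depend on $\delta$, which is arbitrary.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem \ref{rate}]
Put $\tau=\beta k/u$. By Stirling's formula,
\[
\log p(u)=-\frac u\beta(\tau\log\tau-\tau+1)+\mathcal O(\log k).
\]
Since $r_n=e^{-2su/d}$, the choice of $k$ gives $\tau\to\tau_*$, where $\tau_*>1$ solves
\[
\tau_*\log\tau_*-\tau_*+1=2s\beta/d .
\]
Thus $k\asymp u\asymp\log n$. Passing from $k-1$ to $k$ divides $p(u)$ by $\tau$, so $p(u)\asymp r_n$. The definitions of $r_n$ and $u$ give $n\asymp\ell e^u/r_n$. Hence $n\Lambda(u)\asymp1$.

The hypothesis $2s/d<\chi(\beta)$ means that $\tau_*<T$. Also $T<1+\beta/2$, by the inequality between the logarithmic and arithmetic means. Therefore
\[
q(u)\to q_*=(\tau_*-1)/\beta\in(0,1/2),\qquad u\ge u_1 .
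\]

(a) We bound the three terms of Theorem \ref{oracle}. Lemma \ref{var} gives $\V\le Cr_n$. Next, $k\log(1+\beta)=u\tau/T$, so for large $n$,
\[
\frac1{n\Lambda(u_1)}=\frac{e^{u\tau_*/T+o(u)}}n\le\frac{e^u}n\le r_n .
\]
Lemma \ref{bias} then gives $\J(m)/n\le CL^2r_n$. Finally, by Lemma \ref{iso},
\[
\bar\eta/r_n\le\exp\big(u\,(1+4s/d-\tau_*+o(1))\big).
\]
This tends to zero, because
\[
\frac{4s}d=\frac2\beta(\tau_*\log\tau_*-\tau_*+1)\le\frac{(\tau_*-1)^2}\beta=q_*(\tau_*-1)<\tau_*-1 .
\]
Since $\P(\Ev_n)=1$, part (a) follows.

(b) Condition on $\Theta_1,\dots,\Theta_M$ and apply Theorem \ref{oracle} to a tree chosen uniformly among them. We mark the corresponding quantities with the index $M$.

The variable $B=MF_M(r)$ is binomial with parameters $M$ and $F(r)$, and
\[
w_M(r)\le w^*(r):=\frac{2M}{B+1}\one_{B<M/2},\qquad\one_{B=0}\le\frac{w^*(r)}{2M}.
\]
We always have $\E w^*(r)\le2/F(r)$. If $F(r)\ge3/4$, Hoeffding's inequality gives $\E w^*(r)\le2Me^{-M/8}$. So $\eta^*=2^dn\int_0^1w^*(r)\,d(r^d)$ satisfies
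\[
\E\eta^*\le2\bar\eta+2^{d+1}nMe^{-M/8}\le Cr_n .
\]
A union bound over pairs gives $\P(\Ev_{n,M}^c)\le(n/M)\E\eta^*$. By Markov's inequality, the event $\Omega_n=\Ev_{n,M}\cap\{\eta^*\le1/36\}$ has $\P(\Omega_n^c)\le Cr_n$.

Let $f\in\mathcal H_K$ have optimal leaf values $a$ in \eqref{leaf}, and put $f_M(x)=\frac1M\sum_ta(\Theta_t,A(x,\Theta_t))$. Then
\[
\E f_M(x)=f(x),\qquad\operatorname{Var}f_M(x)\le\|f\|_K^2/M,\qquad\E\|f_M\|_{K_M}^2\le\|f\|_K^2 .
\]
As $M\ge n$, it follows that $\E\J_M(m)\le2\J(m)$.

Finally, \eqref{split} also holds for the finite forest, with empirical averages over the trees. Taking expectations gives
\[
\E\V_M\le\P(S\le u)+n\,\E K_u(X,X')^2+\frac nM\E K_u(X,X')\le Cr_n+e^{-u}.
\]
Since $2s<d$, we have $e^{-u}\le r_n$. Averaging the bound of Theorem \ref{oracle} over the trees proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}, parts (ii) and (iii)]
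In both parts $\eta\le n^{1-\gamma+o(1)}\to0$, by Lemma \ref{iso}.

(ii) For $m\in\mathcal B^s(L)$, Lemma \ref{bias} with $u=u_1=k/2$ gives
\[
\J(m)/n\le L^2n^{o(1)}\big(n^{\gamma\log2-1}+n^{-\gamma s/d}\big).
\]
Choose $1/\gamma<b<1$. By \eqref{split} and \eqref{dens} with $u=bk$,
\[
\V\le Cp(bk)+ne^{-bk}\le n^{o(1)}\big(n^{-\gamma(b-1-\log b)}+n^{1-\gamma b}\big).
\]
All the exponents are negative, so Theorem \ref{oracle} gives a polynomial rate. For general $m\in L^2(Q)$, use $\J(m)\le2\J(g)+2n\|m-g\|^2$, with $g$ a trigonometric polynomial close to $m$.

(iii) By \eqref{omega} and \eqref{diag},
\[
\E\|\hat m_{\infty,n}\|_K^2=\E\,\mathbf Y^T\bK^{-1}\mathbf Y\le3n\,\E Y^2 .
\]
Also $\int_QK(x,z)\,dz\le\E e^{-S}\le2^{d-k}$. By \eqref{schur}, $\E\|\hat m_{\infty,n}\|^2\le3n\,2^{d-k}\,\E Y^2\to0$.
\end{proof}

\subsection{Lower bounds}

Let $h$ be a random element of a fixed space of functions of dimension at most $N$. Expanding $h$ in an orthonormal basis and applying the Cauchy--Schwarz inequality gives
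\begin{equation}\label{noise}
\Big|\E\sum_{i\le n}\epsilon_ih(X_i)\Big|\le\sigma\sqrt{nN\,\E\|h\|^2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{cen}]
Write $\hat m_{\infty,n}=f+h$, where $f$ is fitted to the constant $1$ and $h$ to the noise. Then $\Risk_n(1)=\E\|f-1\|^2+\E\|h\|^2$.

Suppose $2^k\ge2n$. Give the value $1$ to the occupied leaves and $0$ to the others. This forest equals $1$ at every $X_i$, so $\|f\|_K^2\le n$. By \eqref{schur}, $\|f\|^2\le1/2$. Hence $\|f-1\|\ge1-2^{-1/2}$.

Suppose $2^k<2n$. The kernel $K_k^{Cen}$ involves $\binom{k+d-1}{d-1}$ partitions with $2^k$ leaves each. So $\mathcal H_K$ has dimension $N\le Cn(\log n)^{d-1}$. Moreover,
\[
\E\sum_i\epsilon_ih(X_i)=\sigma^2\,\E\operatorname{rank}\bK\ge\sigma^2n/2 .
\]
By \eqref{noise}, $\E\|h\|^2\ge\sigma^2n/(4N)$.
\end{proof}

The uniform kernel has infinite rank, so we need a bound on the tail of its spectrum.

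\begin{lemma}\label{tail}
In case (U), if $q=q(u)$ lies in a compact subset of $(-1,0)$, then
\[
\sum_\nu\min\{\lambda_\nu,\Lambda(u)\}\le Cp(u).
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(1/2,1)$ such that $1-\theta+\theta q\ge c>0$. For a vector $y$ of nonnegative integers, let $|y|=\sum y_j$ and $P_y=\P(\lfloor S_j\rfloor=y_j\text{ for all }j)$. By \eqref{four}, $\lambda_\nu\le C\sum_yP_y\lambda_\nu^y$, where
\[
\lambda_\nu^y=\prod_je^{-y_j}\min\{1,e^{2y_j}/\nu_j^2\},\qquad\sum_\nu\lambda_\nu^y\le C,\qquad\sum_\nu(\lambda_\nu^y)^\theta\le Ce^{(1-\theta)|y|}.
\]
The function $a\mapsto\min(a,\Lambda)$ is subadditive and bounded by both $a$ and $a^\theta\Lambda^{1-\theta}$. Therefore
\begin{equation}\label{slices}
\sum_\nu\min\{\lambda_\nu,\Lambda(u)\}\le C\,\P(S>u)+C\sum_{0\le v\le u}\big(\Lambda(u)e^v\big)^{1-\theta}\sum_{|y|=v}P_y^\theta .
\end{equation}
By \eqref{dens}, the first term is at most $Cp(u)$.

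Let $D_j=S_j/S-1/d$. Given the counts, $(D_j)$ is independent of $S$, by the usual property of independent Gamma variables, and the conditional mean of $S^{2d}$ is at least $(k-d)^{2d}$. Up to at most $d$ exponential terms, $SD_j=S_j-S/d$ is a sum of $k$ independent, identically distributed centered variables with all moments finite. So $\E(SD_j)^{2d}\le Ck^d$, and hence $\E D_j^{2d}\le Ck^{-d}$.

On the slice $|y|=v\le u$, put $\psi(y)=(1+k^{-1/2}\max_j|y_j-v/d|)^{2d}$. The slice lies in a lattice of dimension $d-1$, so $\sum_{|y|=v}\psi(y)^{-1}\le C\ell$. If $y=(\lfloor S_j\rfloor)_j$ lies in the slice, then $v\le S\le v+d$ and
\[
\psi(y)\le C\big(1+\sqrt k\max_j|D_j|\big)^{2d}.
\]
The conditional independence and \eqref{dens} now give $\sum_{|y|=v}P_y\psi(y)\le Cp(u)e^{q(v-u)}$. By H\"older's inequality and $\theta/(1-\theta)\ge1$,
\[
\sum_{|y|=v}P_y^\theta\le C\big(p(u)e^{q(v-u)}\big)^\theta\ell^{1-\theta}.
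\]
So the second term of \eqref{slices} is at most $Cp(u)\sum_{v\le u}e^{(1-\theta+\theta q)(v-u)}\le Cp(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}, part (i)]
Let $u=\lfloor\log(n/\ell)\rfloor$. Then $q=q(u)\to\gamma-1\in(-1,0)$.

We first find many large eigenvalues of $\bK$. There are at least $c\ell$ integer vectors $y$ as in Lemma \ref{eig}. The corresponding sets
\[
\{\nu\in(2\mathbb Z)^d:\ e^{y_j-1}<\nu_j\le e^{y_j}\text{ for all }j\}
\]
are disjoint, and each has at least $ce^u$ elements. So we can choose $N_0$ even frequencies with $\lambda_\nu\ge cp(u)/n$, where $c_1n\le N_0\le n/8$. The corresponding functions $e_\nu$ are orthonormal on $Q$ and have modulus one. Hence the $n\times N_0$ matrix $\Phi=(e_\nu(X_i))$ satisfies, in the Frobenius norm,
\[
\E\|n^{-1}\Phi^*\Phi-I\|_{F}^2\le N_0^2/n\le N_0/8 .
\]
In expectation, therefore, at least $N_0/2$ eigenvalues of $\Phi^*\Phi$ are at least $n/2$. By \eqref{four}, $\bK\succeq cp(u)n^{-1}\Phi\Phi^*$. So, for some $c_2>0$, the spectral projection $P$ of $\bK$ onto the eigenvalues at least $c_2p(u)$ has $\E\operatorname{tr}P\ge c_1n/2$.

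Let $\boldsymbol\epsilon=(\epsilon_i)_{i\le n}$ and $h(x)=\bk(x)^T\bK^{-1}P\boldsymbol\epsilon$. Then
\begin{equation}\label{hprop}
\E\sum_i\epsilon_ih(X_i)\ge\frac{c_1n\sigma^2}2,\qquad\E\|h\|_K^2\le\frac{n\sigma^2}{c_2p(u)},\qquad\E\|h\|^2\le\Risk_n(m).
\end{equation}
The last bound holds because $\E\|h\|^2=\sigma^2\E\int|P\bK^{-1}\bk(x)|^2dx$, and the same expression without $P$ is the variance part of the risk.

Fix $b>0$. Let $\Gamma=\{\nu:\lambda_\nu>\Lambda(u+b)\}$ and $\zeta=\sum_{\nu\notin\Gamma}\lambda_\nu$. For large $n$, Lemma \ref{tail} at $u+b$ gives
\[
|\Gamma|\le Ce^bn,\qquad\zeta\le Cp(u+b)\le Ce^{qb}p(u),
\]
with $C$ independent of $b$. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the span of the $e_\nu$, $\nu\in\Gamma$. Write $h=\sum c_\nu e_\nu$ with $\sum|c_\nu|^2/\lambda_\nu=\|h\|_K^2$. Then
\[
h-\Pi h=\sum_{\nu\notin\Gamma}c_\nu(e_\nu-\Pi e_\nu),\qquad\|e_\nu-\Pi e_\nu\|\le1 .
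\]
The Cauchy--Schwarz inequality gives
\[
\Big|\E\sum_i\epsilon_i(h-\Pi h)(X_i)\Big|\le\sigma\sqrt{n\zeta\,\E\|h\|_K^2}.
\]
We apply \eqref{noise} to $\Pi h$, add the two bounds, and use \eqref{hprop}. This yields
\[
c_1\sigma/2\le C\sqrt{e^b\,\Risk_n(m)}+C\sigma e^{qb/2}.
\]
Since $q\to\gamma-1<0$, we can fix $b$ so that the last term is at most $c_1\sigma/4$ for large $n$. Then $\Risk_n(m)\ge c\sigma^2$.
\end{proof}

\end{document}
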